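# Beyond the Eighth Root: Sharp Dimension-Free Mask-Conditional Coverage for Regularized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, a prediction set should be reliable on each missingness pattern and for the calibration sample actually drawn. Fan, Park, Vo and Brunel (2026) proved such a guarantee for a ridge-penalized conformal procedure built on tree and mask features. With $n$ calibration points, their tuned coverage error is of order $n^{-1/8}$, plus an $L^2$ representation error. We show that the same procedure, under a subset of their assumptions, has error of order $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, plus a smaller representation term. The bound is two-sided, holds for all masks simultaneously, and does not depend on the number of features. Our representation term is attained with equality. When it vanishes, the worst-case expected error at penalty level $\lambda\le1$ has order exactly $\lambda+\min\{(\lambda n)^{-1},n^{-1/3}\}$. Finally, the anti-concentration assumption cannot be dropped: without it, the procedure can undercover by a constant on a fifth of all calibration samples.

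## 1 Introduction

A forecast that guides a clinical or engineering decision needs a statement of its uncertainty. Conformal prediction (CP) supplies one in the form of a set $\hat C_\alpha(X)$ that contains the response with probability at least $1-\alpha$. This probability averages over both the test input and the calibration sample.

Both averages can hide failures. Let $M\in\{0,1\}^d$ be the mask that records the missing coordinates of $X$. Coverage can differ widely between masks (Zaffran et al., 2023), and a user calibrates only once. The relevant quantity is therefore the coverage given the mask and the calibration sample. Flexible methods control it through many features, often a number comparable to the sample size. We ask: *how accurately does regularized conformal calibration control mask-conditional coverage when the number of features is unrestricted?*

Fan et al. (2026) apply the augmented quantile regression of Gibbs et al. (2025a) to a tree embedding and the raw mask, with a ridge penalty of weight $\lambda$. Their main result (Theorem 3.7) bounds the shortfall on a mask $m$, with probability $1-\delta$, by

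$$
C_1\frac{(1+\sqrt\lambda)\,(\log(2/\delta))^{1/4}}{\sqrt\lambda\,(n+1)^{1/4}}+C_2\sqrt\lambda+(1-\alpha)\Delta_{K,m},\tag{1}
$$

where $\Delta_{K,m}$ is an $L^2$ approximation error. The best choice of $\lambda$ gives the rate $n^{-1/8}$. For unpenalized quantile regression on $p$ features, errors of order $\sqrt{p/n}$ are known up to logarithms (Duchi, 2025; Bairaktari et al., 2025). Those bounds say nothing once $p$ is comparable to $n$. Appendix A discusses earlier work in more detail.

**Our contribution.** We leave the procedure unchanged and determine its accuracy.

(1) **A dimension-free root-$n$ guarantee.** We replace the first two terms of (1) by a multiple of $\lambda+\sqrt{L_\delta/n}+\min\{L_\delta/(\lambda n),n^{-1/3}\}$, where $L_\delta=\log(e/\delta)$. Tuning gives $\sqrt{L_\delta/n}$ on both sides and for all masks at once (Theorem 3.3 and Corollary 3.4).

(2) **Matching lower bounds.** We replace $\Delta_{K,m}$ by a pinball-loss distance that is attained exactly (Proposition 4.1). We also find the order of the worst-case error for every $\lambda\le1$ (Theorem 4.2).

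(3) **Necessity of anti-concentration.** Without this assumption, no dimension-free bound tends to zero, even at a fixed confidence level (Theorem 4.3).

## 2 Background

The covariate $X$ has $d$ coordinates, each of which may equal $\mathrm{NA}$, and $M=\mathsf m(X)$ is its mask. The missingness mechanism is arbitrary. A score function $S(x,y)$ and a tree embedding $\hat T$ are learned on a separate split and treated as fixed. We write $S=S(X,Y)$ and $Z=(X,S)$. The calibration sample $\mathcal C=(Z^1,\dots,Z^n)$ and the test point $Z^{n+1}$ are i.i.d., and $u=n+1$.

We consider masks with $\pi_m=\mathbb P(M=m)>0$, and put $r_m(x)=\mathbf 1\{\mathsf m(x)=m\}/\pi_m$. Our object is

$$
\mathrm{cov}_m=\mathbb P\bigl(Y^{n+1}\in\hat C_\alpha(X^{n+1})\,\big|\,M^{n+1}=m,\ \mathcal C\bigr).
$$

Norms without a subscript are Euclidean. The letter $C$ denotes a universal constant that may change between lines.

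## 3 Methodology

Let $\psi(x)=[\hat T(x),\mathsf m(x),1]\in\mathbb R^p$, with $\|\psi(x)\|\le B$ for all $x$. Write $g_\beta=\langle\beta,\psi\rangle$ and $\mathbb B_K=\{\beta:\|\beta\|\le K\}$. The penalty matrix $J$ is such that the eigenvalues of $Q=J^\top J$ lie in $[q_-,q_+]$, with $q_->0$.

**The regularized pinball fit.** Let $\ell_\alpha(\theta,s)=(1-\alpha)(s-\theta)_++\alpha(\theta-s)_+$. For a candidate pair $(x,s)$, Fan et al. compute

$$
\hat\beta^{x,s}=\operatorname*{argmin}_{\beta\in\mathbb B_K}\ \frac1u\sum_{i=1}^n\ell_\alpha(g_\beta(X^i),S^i)+\frac1u\ell_\alpha(g_\beta(x),s)+\lambda\|J\beta\|^2 .
$$

They include $y$ in $\hat C_\alpha(x)$ when $s=S(x,y)$ satisfies $s\le g_{\hat\beta^{x,s}}(x)$. Let $\beta^\star$ minimize the population risk $\mathbb E[\ell_\alpha(g_\beta(X),S)-\ell_\alpha(0,S)]+\lambda\|J\beta\|^2$ over $\mathbb B_K$. We keep two of their conditions on the distribution.

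**Assumption 3.1 (Anti-concentration).** For all $\beta\in\mathbb B_K$ and $t>0$, $\mathbb P(|S-g_\beta(X)|\le t)\le C_0t$.

Fan et al. require this for $t\le t_0$. Their version implies ours with the constant $\max\{C_0,1/t_0\}$.

**Assumption 3.2 (Interior minimizer).** $\|\beta^\star\|<K$.

### 3.1 $\mathsf{Cond}: M=m$, for all masks simultaneously

We measure how well the features represent a mask by the pinball loss itself. For $\varepsilon\ge0$, define

$$
\Gamma_m^-(\varepsilon)=\inf_{b\in\mathbb R^p}\bigl\{\mathbb E\,\ell_\alpha(g_b(X),r_m(X))+\varepsilon\|b\|\bigr\},
$$

and define $\Gamma^+_m$ in the same way with $\ell_{1-\alpha}$. The error in (1) is $\Delta_{K,m}=\min_{b\in\mathbb B_K}\|r_m-g_b\|_{L^2}$. Taking $b$ to be this minimizer gives

$$
\Gamma^\pm_m(\varepsilon)\le\max\{\alpha,1-\alpha\}\,\Delta_{K,m}+K\varepsilon.\tag{2}
$$

The theorem also uses

$$
\tau=\frac{B^2}{2\lambda q_-u},\qquad \rho=\frac{(1+C_0BK)^{2/3}}{n^{1/3}},\qquad \chi=\max\Bigl\{\frac{q_+}{q_-},\frac K{\sqrt{K^2-\|\beta^\star\|^2}}\Bigr\}.
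$$

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, and let $\alpha,\delta\in(0,1)$ and $\lambda>0$. Set*

$$
\varepsilon=C\Bigl\{\lambda\|Q\beta^\star\|+\chi B\sqrt{L_\delta/n}+B\min\{C_0\tau L_\delta,\ \rho\}\Bigr\},
$$

*and let $\varepsilon'$ be the same expression with $\rho/\delta$ in place of $\rho$. With probability at least $1-\delta$ over $\mathcal C$, every mask satisfies*

$$
1-\alpha-\Gamma_m^-(\varepsilon)\ \le\ \mathrm{cov}_m\ \le\ 1-\alpha+\Gamma^+_m(\varepsilon').
$$

**Proof sketch.** All masks are controlled by one vector, the population gradient of the pinball loss at the calibration-only fit. A counting argument over the subsets of a doubled sample bounds this vector in terms of the number of interpolated calibration points. We bound that number in two ways, by stability and by the radius $K$. The counting argument loses a logarithm at the exact sample size $n$, but not at some size between $n$ and $n+\sqrt n$. We remove the loss by showing that the fits at these two sizes rarely disagree on a fresh point. The full proof is in Appendix B.

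**Corollary 3.4.** *Suppose in addition that $J=I$, $\lambda=\sqrt{C_0B^3L_\delta/(Kn)}$ and $\|\beta^\star\|\le K/2$. With probability at least $1-\delta$, every mask satisfies*

$$
|\mathrm{cov}_m-(1-\alpha)|\le CKB\sqrt{\frac{(1+C_0BK)L_\delta}{n}}+\max\{\alpha,1-\alpha\}\,\Delta_{K,m}.
$$

The gain does not depend on tuning. Whenever (1) is below one, $\lambda+\sqrt{L_\delta/n}+L_\delta/(\lambda n)$ is at most a constant times the *square* of the sum of its first two terms.

*Remark 3.5 (Rare masks).* Suppose a feature is the indicator of an event $E\supseteq\{M=m\}$ with $\mathbb P(E)=(1+\theta)\pi_m$. The approximation $\mathbf 1_E/\pi_m$ of $r_m$ has pinball error $\alpha\theta$, while its $L^2$ error is $\sqrt{\theta/\pi_m}$.

### 3.2 Computation with a single fit

Deleting the candidate's loss from the objective gives one fit that serves all test points. The proof shows that its prediction set is contained in $\hat C_\alpha$ and satisfies both bounds of Theorem 3.3, with $\varepsilon$ on each side.

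## 4 Worst-case examples

In this section $J=I$. We specify the law of $(X,S)$ directly. This loses nothing for bounded scores, since the conformalized quantile regression score with base interval $[-a,a]$ is $|y|-a$. The proofs are in Appendix C.

### 4.1 The representation term

**Proposition 4.1.** *Fix the law of $X$, the features, a mask $m$, $\lambda>0$ and $0\le R<K$. There is a law of $S$ given $X$, with bounded scores, $C_0=2$ and $\|\beta^\star\|\le R$, such that for every $n$, almost surely,*

$$
\mathrm{cov}_m=1-\alpha-\Gamma^-_m(2\lambda R).
$$

*Moreover, if $\alpha\le1/2$, then $\Gamma_m^-(0)=1-\alpha$ for all but at most $p/\alpha$ masks.*

Under these assumptions, then, no analysis can guarantee positive coverage on more than $p/\alpha$ masks. Protecting many masks requires many features, which is a reason to want bounds free of $p$.

### 4.2 The penalty level

A *problem* consists of a law of $(X,S)$, a feature map of any dimension, and a mask $m$. Take $K=3$. Let $\mathcal P_\lambda$ be the class of problems with $B\le\sqrt2$, $C_0\le4$, $\|\beta^\star\|\le1$ and $\Delta_{K,m}=0$.

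**Theorem 4.2.** *For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$ such that the following hold.*

*(i) Let $n\ge n_0$, $\lambda\in(0,1]$ and $\mathfrak r=\lambda+\min\{(\lambda n)^{-1},n^{-1/3}\}$. Then*

$$
c\,\mathfrak r\ \le\ \sup_{\mathcal P_\lambda}\mathbb E\,|\mathrm{cov}_m-(1-\alpha)|\ \le\ C\,\mathfrak r .
$$

*(ii) For every integer $t\ge1$, every $n\ge n_0t$ and every $\lambda>0$, some problem in $\mathcal P_\lambda$ has*

$$
\mathbb P\bigl(\mathrm{cov}_m\le1-\alpha-c\sqrt{t/n}\bigr)\ge c^{\,t}.
$$

By (i), the best penalty has order $n^{-1/2}$. By (ii), no choice of $\lambda$ improves the dependence of Corollary 3.4 on $n$ or $\delta$, even for undercoverage alone.

### 4.3 The anti-concentration assumption

Averaged over calibration samples, the augmented fit is valid up to its penalty bias with no condition on the scores (Gibbs et al., 2025a). This fails given the calibration sample.

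**Theorem 4.3.** *For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\lambda\in(0,1]$ there is a problem with $K=3$, $B\le\sqrt2$, $|S|\le1$, $\|\beta^\star\|\le n^{-1/2}$, $\Delta_{K,m}=0$ and $p=n+4$ linearly independent features, for which*

$$
\mathbb P(\mathrm{cov}_m\le1-\alpha-c)\ge1/5 .
$$

## 5 Conclusion and future work

The regularized procedure of Fan et al. controls mask-conditional coverage at the parametric rate in any dimension. Its remaining worst-case error is the pinball distance from the normalized mask indicator to the feature span.

**Limitations.** Our rates are sharp in $n$ and $\lambda$, and in $\delta$ after tuning. We do not claim sharp dependence on $B$, $K$, $C_0$ or $J$, and these constants may grow as features are added. The lower bound $\min\{(\lambda n)^{-1},n^{-1/3}\}$ comes from overcoverage. We do not know whether undercoverage alone stays of order $n^{-1/2}$ when $\lambda\ll n^{-1/2}$. The trees in our examples are constructed by hand, and we report no experiments.

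# Appendix

## A Related Work

**Prediction sets with missing values.** Zaffran et al. (2023, 2024) introduced mask-conditional validity and established its limits on rare masks. Fan et al. (2026) is the closest work. We take from it the procedure, the assumptions, the comparison with a calibration-only fit, and the idea of approximating $r_m$ by the features. Moayedikia (2026) obtains calibration-conditional validity for a different method, which pools nested masks under a quantile ordering assumption. That paper also proves a lower bound of order $(n\pi_m)^{-1/2}$ for mask-wise thresholds.

**Conditional guarantees given the calibration sample.** Vovk (2012) treats a constant threshold. Jung et al. (2023), Duchi (2025) and Bairaktari et al. (2025) treat quantile regression, with errors that grow with the dimension. Areces et al. (2024) give lower bounds. Duchi's one-sided bound needs no anti-concentration, and it can be smaller than ours when $p$ is small. For kernel classes, Gibbs et al. (2025a) identified the penalty bias and an interpolation error of order $1/(\lambda n)$, up to a logarithm. Their result is an average over calibration samples and assumes a bounded conditional density.

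Bian and Barber (2023) showed that full conformal prediction can fail given the training data, using a specially designed algorithm that computes a modular sum. Theorem 4.3 adapts their idea so that ridge quantile regression itself computes the sum. Gibbs and Candès (2025) study full conformal methods in proportional asymptotics, and Liang and Barber (2025) give guarantees under stability.

**Tools.** The stability bound (5) is standard (Bousquet and Elisseeff, 2002). Nguyen-Cung and Nguyen (2026) prove an excess-risk bound of order $\log(1/\delta)/(\lambda n)$. Inserted into the argument of Fan et al., it gives a term $(\lambda n)^{-1/2}$, which cannot be balanced against a bias of order $\lambda$ below $n^{-1/3}$.

Lemma B.4 is a version of a classical fact: the outmap of a unique sink orientation, such as one arising from a strictly convex program, is a bijection (Stickney and Watson, 1978; Szabó and Welzl, 2001; Gärtner and Schurr, 2006). Gibbs et al. (2025b) relate the signs of the dual variables to leave-one-out coverage. The second part of Lemma B.3 uses the potential argument of relaxation methods (Motzkin and Schoenberg, 1954).

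## B Generalization error

Extend the data to an i.i.d. sequence $Z^1,Z^2,\dots$, and write $\psi_i=\psi(X^i)$ and $\mu=2u\lambda q_-$, so that $\tau=B^2/\mu$. For a finite index set $A$, let

$$
\beta_A=\operatorname*{argmin}_{\beta\in\mathbb B_K}\ \sum_{i\in A}\ell_\alpha(g_\beta(X^i),S^i)+u\lambda\|J\beta\|^2,\qquad g_A=g_{\beta_A}.
$$

The weight $u\lambda$ does not vary with $A$. A point $i\in A$ is *interpolated* if $S^i=g_A(X^i)$, and $I_A$ is the number of such points. A subscript $k$ stands for $A=\{1,\dots,k\}$. The test point is covered exactly when $S^{n+1}\le g_{n+1}(X^{n+1})$.

The optimality conditions provide $\eta_i^A\in[-\alpha,1-\alpha]$ and $\nu_A\ge0$ with

$$
\sum_{i\in A}\eta_i^A\psi_i=2u\lambda Q\beta_A+\nu_A\beta_A.\tag{3}
$$

Here $\eta_i^A=1-\alpha$ if $S^i>g_A(X^i)$, $\eta_i^A=-\alpha$ if $S^i<g_A(X^i)$, and $\nu_A=0$ unless $\|\beta_A\|=K$. Thus the multiplier of a point is a nonincreasing set-valued function of its fitted value. We call this property *monotonicity*. Put $\eta_i^A=0$ for $i\notin A$.

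Define

$$
\phi(\beta;z)=(\mathbf 1\{s>g_\beta(x)\}-\alpha)\,\psi(x),\qquad\Phi(\beta)=\mathbb E\,\phi(\beta;Z).
$$

Both have norm at most $B$. By Assumption 3.1 the population risk is differentiable at $\beta^\star$, so Assumption 3.2 gives $\Phi(\beta^\star)=2\lambda Q\beta^\star$.

**Lemma B.1 (Comparison of two fits).** *Let $D=\beta_A-\beta_{A'}$ and $D_i=\langle D,\psi_i\rangle$. Then*

$$
\mu\|D\|^2+\sum_{i\in A\cap A'}|\eta^A_i-\eta_i^{A'}|\,|D_i|\le\sum_{i\in A\triangle A'}(\eta^A_i-\eta_i^{A'})D_i,\tag{4}
$$

$$
\sup_x|g_A(x)-g_{A'}(x)|\le|A\triangle A'|\,\tau.\tag{5}
$$

*Proof.* Subtract the two instances of (3) and take the inner product with $D$. We have $\nu_A\langle\beta_A,D\rangle\ge0\ge\nu_{A'}\langle\beta_{A'},D\rangle$. Hence $\mu\|D\|^2\le\sum_i(\eta_i^A-\eta_i^{A'})D_i$. The terms with $i\in A\cap A'$ are nonpositive by monotonicity, which proves (4). Its right side is at most $|A\triangle A'|\,B\|D\|$, which gives (5). ∎

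**Lemma B.2 (Balance of the multipliers).** *Let $\eta_i$ be the multipliers of $\beta_k$, and let $\xi_k=\sum_{i\le k}\phi(\beta^\star;Z^i)-u\Phi(\beta^\star)$. Then*

$$
\Bigl\|\sum_{i\le k}\eta_i\psi_i\Bigr\|\le2u\lambda\|Q\beta^\star\|+\chi\|\xi_k\|.
$$

*Proof.* Put $D=\beta_k-\beta^\star$. By (3), it suffices to show that $\|2u\lambda QD+\nu_k\beta_k\|\le\chi\|\xi_k\|$. If $D=0$, then $\nu_k=0$ and this is immediate. Otherwise, monotonicity gives $\langle\sum_{i\le k}(\eta_i\psi_i-\phi(\beta^\star;Z^i)),D\rangle\le0$, that is,

$$
\langle2u\lambda QD+\nu_k\beta_k,D\rangle\le\langle\xi_k,D\rangle .
$$

When $\nu_k>0$,

$$
\langle\beta_k,D\rangle=\tfrac12\bigl(K^2-\|\beta^\star\|^2+\|D\|^2\bigr)\ge\|D\|\sqrt{K^2-\|\beta^\star\|^2}.
$$

Therefore $\mu\|D\|+\nu_k\sqrt{K^2-\|\beta^\star\|^2}\le\|\xi_k\|$. The claim follows because $\|2u\lambda QD+\nu_k\beta_k\|\le(q_+/q_-)\mu\|D\|+\nu_kK$. ∎

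**Lemma B.3 (Few interpolated points).** *For $k\le2n$ and an integer $t\ge1$, with probability at least $1-e^{-t}$,*

$$
I_k\le C\bigl(t+n\min\{C_0\tau t,\rho\}\bigr).
$$

*Proof.* We may assume $k\ge t$. We prove each of the two bounds separately.

If $g_k$ interpolates $Z^1,\dots,Z^t$, then by (5) each of these scores is within $t\tau$ of the fit on $\{t+1,\dots,k\}$. That fit is independent of them, so the event has probability at most $(C_0t\tau)^t$. Hence

$$
\mathbb E[I_k(I_k-1)\cdots(I_k-t+1)]\le(kC_0t\tau)^t .
$$

Markov's inequality gives $\mathbb P(I_k\ge t+ekC_0t\tau)\le e^{-t}$.

For the second bound, let $F_j=\{\beta\in\mathbb B_K:g_\beta(X^i)=S^i\text{ for all }i\le j\}$. These sets are closed, convex and decreasing. Let $b_j$ be the point of least norm in $F_j$, with $b_j=0$ if $F_j$ is empty. Put $R_i=S^i-g_{b_{i-1}}(X^i)$. If $F_j\neq\emptyset$, the projection inequality gives, for $i\le j$,

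$$
R_i^2\le B^2\|b_i-b_{i-1}\|^2\le B^2\bigl(\|b_i\|^2-\|b_{i-1}\|^2\bigr).
$$

So $\sum_{i\le j}R_i^2\le B^2K^2$. On the other hand, for $\theta>0$, Assumption 3.1 gives

$$
\mathbb E\bigl[e^{-\theta R_i^2}\mid Z^1,\dots,Z^{i-1}\bigr]\le\int_0^\infty C_0r\cdot2\theta re^{-\theta r^2}\,dr\le C_0/\sqrt\theta .
$$

Taking $\theta=j/(BK)^2$ yields $\mathbb P(F_j\ne\emptyset)\le(eC_0BK/\sqrt j)^j$. By a union bound over subsets of size $j$,

$$
\mathbb P(I_k\ge j)\le\bigl(e^2kC_0BK\,j^{-3/2}\bigr)^j .
$$

This is at most $e^{-t}$ once $j\ge\max\{t,(e^3kC_0BK)^{2/3}\}$. ∎

For $A\subseteq\{1,\dots,2n\}$ and $i\le2n$, let $a_i(A)=1$ if $i\in A$, and $a_i(A)=-1$ otherwise. Let $\sigma_i(A)=1$ if $S^i>g_A(X^i)$ or $\eta_i^A>0$, and $\sigma_i(A)=-1$ otherwise.

**Lemma B.4 (Outmap).** *Almost surely, the map $A\mapsto(a_i(A)\sigma_i(A))_{i\le2n}$ is a bijection onto $\{-1,1\}^{2n}$.*

*Proof.* By Assumption 3.1, almost surely $S^i\ne g_A(X^i)$ for all $A$ and all $i\notin A$. By definition, $\sigma_i(A)\eta_i^A\ge0$ and $\sigma_i(A)(S^i-g_A(X^i))\ge0$.

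Suppose $A$ and $A'$ have the same image. For $i\in A\triangle A'$ we then have $\sigma_i(A')=-\sigma_i(A)$. It follows that $\sigma_i(A)(\eta_i^A-\eta_i^{A'})\ge0$ and $\sigma_i(A)D_i\le0$. So (4) forces $\beta_A=\beta_{A'}$. Any $i\in A\triangle A'$ would now have zero residual under a fit that omits it. Hence $A=A'$. The map is injective between sets of equal size, so it is a bijection. ∎

We use one concentration inequality. If $V_1,\dots,V_k$ are independent vectors of norm at most $B$, and $t\ge1$, then

$$
\mathbb P\Bigl(\Bigl\|\sum_{i\le k}(V_i-\mathbb EV_i)\Bigr\|>3B\sqrt{kt}\Bigr)\le e^{-t}.\tag{6}
$$

This follows from McDiarmid's inequality, since the norm has mean at most $B\sqrt k$ and bounded differences $2B$.

**Proposition B.5.** *For every integer $t\ge1$, with probability at least $1-20e^{-t}$,*

$$
\|\Phi(\beta_n)\|\le CB\,\mathcal E_t,\qquad\text{where}\quad\mathcal E_t=\frac{\lambda\|Q\beta^\star\|}B+\chi\sqrt{\frac tn}+\min\{C_0\tau t,\rho\}.
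$$

*Proof.* Since $\|\Phi\|\le B$, we may assume $\mathcal E_t\le1/2$. In particular $n\ge4t$.

*Step 1: A bound at a random sample size.* Draw $A\subseteq\{1,\dots,2n\}$ uniformly and independently of the data. Up to a vector of norm at most $BI_A$,

$$
\sum_{i\le2n}a_i\,\phi(\beta_A;Z^i)=\frac12\sum_{i\le2n}a_i\sigma_i\psi_i+\Bigl(\frac12-\alpha\Bigr)\sum_{i\le2n}a_i\psi_i .
$$

Given the data, $(a_i)$ is a uniform sign vector. So is $(a_i\sigma_i)$, by Lemma B.4. Thus (6) applies to both sums on the right. For $t'\ge1$, let $f_k(t')$ be the probability that

$$
\Bigl\|\sum_{i\le k}\phi(\beta_k;Z^i)-\sum_{k<i\le2n}\phi(\beta_k;Z^i)\Bigr\|\le3B\sqrt{2nt'}+BI_k\tag{7}
$$

fails. By exchangeability,

$$
\sum_{k=0}^{2n}\binom{2n}k4^{-n}f_k(t')\le2e^{-t'}.
$$

The weight of $k=n$ is at least $1/(2\sqrt n)$, so $f_n(t+\log n)\le4e^{-t}$. By symmetry and Chebyshev's inequality, the range $n\le k\le n+\sqrt n$ has total weight at least $1/4$. Hence some deterministic $k_*$ in this range has $f_{k_*}(t)\le8e^{-t}$.

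*Step 2: The population gradient at two sample sizes.* Fix $k\in[n,n+\sqrt n]$, so that $2n-k\ge n/2$. Each of the following three statements fails with probability at most $e^{-t}$:

- The second sum in (7) is within $3B\sqrt{nt}$ of $(2n-k)\Phi(\beta_k)$. This is (6), applied given $Z^1,\dots,Z^k$.
- $\|\xi_k\|\le3B\sqrt{kt}+B|k-u|\le CB\sqrt{nt}$, again by (6).
- The bound of Lemma B.3 holds.

The first sum in (7) is within $BI_k$ of $\sum_{i\le k}\eta_i\psi_i$, which Lemma B.2 controls. Taking $k=n$ and $k=k_*$, we find that with probability at least $1-18e^{-t}$,

$$
\|\Phi(\beta_n)\|\le CB\bigl(\mathcal E_t+\sqrt{(\log n)/n}\bigr),\qquad\|\Phi(\beta_{k_*})\|\le CB\,\mathcal E_t.\tag{8}
$$

If $\rho\le C_0\tau t$ we are done, because $\sqrt{(\log n)/n}\le C\rho$. From now on assume $C_0\tau t<\rho$, so that $C_0\tau t\le\mathcal E_t$, and write $k=k_*$.

*Step 3: Few calibration points lie well between the two fits.* For $z=(x,s)$, define

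$$
v(z)=\min\bigl\{s-\min(g_n(x),g_k(x)),\ \max(g_n(x),g_k(x))-s\bigr\}.
$$

Let $N_v=\#\{i\le n:v(Z^i)>t\tau\}$ and $w=\sum_{n<i\le k}\phi(\beta_n;Z^i)$. Apply (4) to $D=\beta_k-\beta_n$. By monotonicity, its right side is at most

$$
\langle w,D\rangle\le\mu\|D\|^2+\|w\|^2/(4\mu).
$$

A point counted by $N_v$ has multipliers that differ by one, and it has $|D_i|>2t\tau$. Therefore $N_v\le\|w\|^2/(8tB^2)$.

By (6) given $\mathcal C$, outside an event of probability $e^{-t}$,

$$
\|w\|\le\sqrt n\,\|\Phi(\beta_n)\|+3Bn^{1/4}\sqrt t .
$$

Together with (8) and $n^{-1/2}\le\mathcal E_t\le1$, this gives

$$
N_v\le C\bigl(n\mathcal E_t^2+\log n+\sqrt n\bigr)\le C'n\mathcal E_t
$$

for a universal $C'$.

*Step 4: Few fresh points lie well between the two fits.* Put $\gamma=C'\mathcal E_t+t/n$. Let $E$ be the event that $N_v\le C'n\mathcal E_t$ and yet a fresh point $Z$ satisfies

$$
\mathbb P(v(Z)>5t\tau\mid Z^1,\dots,Z^k)>e\gamma .
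$$

We claim that $\mathbb P(E)\le e^{-t}$. We may assume $\gamma<1$, since otherwise $E$ is empty.

Draw $t$ fresh points. Let $E'$ be the event that $E$ occurs and all of them have $v>5t\tau$. Then $\mathbb P(E')\ge(e\gamma)^t\,\mathbb P(E)$.

Substitute the fresh points for $Z^1,\dots,Z^t$ in both fits, and call the resulting function $v'$. By (5), $\sup_z|v(z)-v'(z)|\le2t\tau$. Let $W$ be the set of positions $i\le n$ of the new sample at which $v'>3t\tau$. On $E'$, the set $W$ contains $\{1,\dots,t\}$, and $|W|\le N_v+t\le\gamma n$.

The new sample is i.i.d., and $v'$ is symmetric in its first $n$ points. So $W$ is a uniformly random set given its size. Thus $\mathbb P(E')\le\gamma^t$, which proves the claim.

*Step 5: Combine.* Suppose $\mathbf 1\{s>g_n(x)\}\ne\mathbf 1\{s>g_k(x)\}$. Then either $v(z)>5t\tau$, or $s$ is within $5t\tau$ of one of the two fits. With probability at least $1-20e^{-t}$, (8) therefore holds together with

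$$
\|\Phi(\beta_n)-\Phi(\beta_k)\|\le B(e\gamma+10C_0t\tau)\le CB\,\mathcal E_t .
$$

The second bound in (8) completes the proof. ∎

### B.1 Proof of Theorem 3.3 and the tuned rate

Write $(X,S)=Z^{n+1}$, and let $\eta$ be its multiplier in the fit $\beta_{n+1}$. By (4),

$$
\eta\,(g_{n+1}(X)-g_n(X))\ge0 .
$$

If $S>g_{n+1}(X)$, then $\eta>0$, and so $S>g_n(X)$. Hence the augmented fit covers every score that $g_n$ covers.

Let $\omega=\mathbb P(g_n(X)<S\le g_{n+1}(X)\mid\mathcal C)$. By (5) and Assumption 3.1, $\omega\le C_0\tau$. On the event defining $\omega$ we have $\eta\ge0$, so the test point is interpolated. Exchangeability and Lemma B.3 give $\mathbb E\omega\le\mathbb EI_{n+1}/u\le C\rho$.

Define

$$
h(X)=\mathbb P(S>g_n(X)\mid X,\mathcal C)-\alpha,\qquad h'(X)=\mathbb P(S>g_{n+1}(X)\mid X,\mathcal C)-\alpha .
$$

Then $-\alpha\le h'\le h\le1-\alpha$. With expectations taken given $\mathcal C$,

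$$
1-\alpha-\mathrm{cov}_m=\mathbb E[r_mh'],\qquad\mathbb E[h\psi]=\Phi(\beta_n),\qquad\|\mathbb E[h'\psi]\|\le\|\Phi(\beta_n)\|+B\omega.\tag{9}
$$

Now use $\ell_\alpha(\theta,s)=\max_{y\in[-\alpha,1-\alpha]}y(s-\theta)$. For every mask and every $b\in\mathbb R^p$,

$$
\mathbb E[r_mh']\le\mathbb E[(r_m-g_b)h]+\langle b,\Phi(\beta_n)\rangle\le\mathbb E\,\ell_\alpha(g_b,r_m)+\|b\|\,\|\Phi(\beta_n)\|,
$$

$$
-\mathbb E[r_mh']\le\mathbb E\,\ell_{1-\alpha}(g_b,r_m)+\|b\|\bigl(\|\Phi(\beta_n)\|+B\omega\bigr).
$$

Apply Proposition B.5 with $t=\lceil\log(40/\delta)\rceil\le CL_\delta$. By Markov's inequality, $\omega\le\min\{C_0\tau,C\rho/\delta\}$ with probability at least $1-\delta/2$. Neither event depends on $m$ or $b$. Minimizing over $b$ proves Theorem 3.3. The same calculation with $h$ in place of $h'$ proves the claim of Section 3.2.

In Corollary 3.4 we have $\chi\le2$, and both $\lambda K$ and $BC_0\tau L_\delta$ are at most $B\sqrt{C_0BKL_\delta/n}$. The corollary follows from (2). ∎

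## C Proofs of the lower bounds

### C.1 Proof of Proposition 4.1

The functions $h$ with values in $[-\alpha,1-\alpha]$ form a convex, weakly compact subset of $L^2(\mathbb P_X)$. The expression $\mathbb E[(r_m-g_b)h]+\varepsilon\|b\|$ is affine and weakly continuous in $h$, and it is convex and continuous in $b$. Under these conditions, the minimax theorem of Sion (1958) lets us exchange $\inf_b$ and $\max_h$. This gives

$$
\Gamma_m^-(\varepsilon)=\max\bigl\{\mathbb E[r_mh]:-\alpha\le h\le1-\alpha,\ \|\mathbb E[h\psi]\|\le\varepsilon\bigr\}.\tag{10}
$$

Take a maximizer $h$ for $\varepsilon=2\lambda R$, and put $\beta^\circ=\mathbb E[h\psi]/(2\lambda)$. Let $S=g_{\beta^\circ}(X)\pm U$. The sign is positive with probability $\alpha+h(X)$ given $X$, and $U$ is independent and uniform on $[2BK+1,2BK+2]$. The conditional density of $S$ is at most one, so Assumption 3.1 holds with $C_0=2$.

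For every $\beta\in\mathbb B_K$, we have $S>g_\beta(X)$ exactly when the sign is positive. Hence $\Phi\equiv2\lambda\beta^\circ$ on $\mathbb B_K$, so $\beta^\star=\beta^\circ$. For the same reason, $\mathrm{cov}_m=1-\alpha-\mathbb E[r_mh]$.

For the last claim, we use Auerbach's lemma. The feature span, viewed in $L^1(\mathbb P_X)$, has a basis $(f_j)$ of at most $p$ unit vectors in which every $g$ has coordinates bounded by $\|g\|_{L^1}$. Put $w_m=\sum_j\mathbb E[|f_j|\mathbf 1\{M=m\}]$. Then $\sum_mw_m\le p$, and $\mathbb E[|g|\mathbf 1\{M=m\}]\le w_m\|g\|_{L^1}$. For $\alpha\le1/2$,

$$
\mathbb E\,\ell_\alpha(g,r_m)\ge(1-\alpha)\,\mathbb E[(r_m-g)\mathbf 1\{M=m\}]+\alpha\,\mathbb E[|g|\mathbf 1\{M\ne m\}]\ge1-\alpha+(\alpha-w_m)\|g\|_{L^1}.
$$

So $g=0$ is optimal unless $w_m>\alpha$, which happens for at most $p/\alpha$ masks. ∎

### C.2 Proof of Theorem 4.2

*Step 1: The upper bound.* Since $\Delta_{K,m}=0$, (9) gives $|\mathrm{cov}_m-(1-\alpha)|\le K(\|\Phi(\beta_n)\|+B\omega)$. We have $\mathcal E_t\le t\mathcal E_1$, so summing the tail in Proposition B.5 gives $\mathbb E\|\Phi(\beta_n)\|\le CB\mathcal E_1$. Also $\mathbb E\omega\le C\mathcal E_1$. Finally $\mathcal E_1\le C\mathfrak r$, because $n^{-1/2}\le\mathfrak r$.

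*Step 2: The bias.* All remaining examples, including that of Section C.3, have $d=1$, $\mathbb P(M=0)=1/2$ and $m=0$. The function $r_0=2-2M$ has coefficient norm $2\sqrt2<3$, so $\Delta_{K,0}=0$. The covariate takes finitely many values, so any function of it is a tree.

Take $\psi=[M,1]$ and $R=1$ in Proposition 4.1. The constant $h=(1-\alpha)\min\{\lambda,1\}$ is feasible in (10). So some problem in $\mathcal P_\lambda$ has shortfall at least $(1-\alpha)\min\{\lambda,1\}$ almost surely.

*Step 3: A family of examples.* Let $a=\min\{\alpha,1-\alpha\}$ and $0\le\zeta\le a/2$. Let $S$ be uniform on $[\alpha-1,\alpha]$ and independent of $M$. Call a point *marked* if $M=0$ and $S\in(0,\zeta]$. A marked point has $X$ independently uniform on $\{1,\dots,N\}$. The other points with $M=0$ have $X=0$. The tree features are $\mathbf 1\{X=j\}$ for $1\le j\le N$, and there are none when $\zeta=0$.

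Then $B\le\sqrt2$ and $C_0\le4$. Strong convexity gives $\|\beta^\star\|\le\|\Phi(0)\|/(2\lambda)\le N^{-1/2}/(2\lambda)$. So the problem belongs to $\mathcal P_\lambda$ for large $N$.

Consider the augmented fit without the norm constraint. Let $\theta_0$ and $\theta_1$ be its values at $X=0$ and $X=\mathrm{NA}$, and let $w_j$ be its tree coefficients. The penalty is

$$
\frac\mu2\Bigl(\theta_0^2+(\theta_1-\theta_0)^2+\sum_jw_j^2\Bigr),\qquad\mu=2u\lambda .
$$

The intercept and mask coordinates of (3) give

$$
\sum_{i:M^i=0}\eta_i=\mu(2\theta_0-\theta_1).\tag{11}
$$

Suppose the marked points have distinct covariates. After minimizing over the $w_j$, each point contributes a convex function of $\theta_0$ or $\theta_1$ that is smallest at $S^i\in[-1,1]$. Clipping $\theta_0$ and $\theta_1$ to $[-1,1]$ does not increase the objective. By uniqueness, both lie in $[-1,1]$. So (11) is at most $3\mu$ in absolute value.

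*Step 4: Proof of (ii).* Let $\gamma=\sqrt{t/n}$. By Step 2 we may assume $\lambda\le\gamma$. Take $\zeta=0$. The unconstrained fit has squared norm at most $5<K^2$, so it equals the constrained fit.

Put $V_i=\mathbf 1\{M^i=0\}(\mathbf 1\{S^i>-\gamma\}-\alpha)$. If a test point with $M=0$ and score above $-\gamma$ is covered, then $\theta_0>-\gamma$. In that case (11) yields

$$
\sum_{i\le n}V_i\ge-3\mu-1\ge-13n\gamma .
$$

Since $\mathbb EV_i=\gamma/2$, it follows that $\mathrm{cov}_0\le1-\alpha-\gamma$ whenever $\sum_{i\le n}(V_i-\mathbb EV_i)\le-14\sqrt{nt}$.

Split the sample into $t$ blocks of size at least $n/(2t)$. When $n/t\ge n_0(\alpha)$, the $V_i$ are bounded and their variance is bounded below in terms of $\alpha$. By the Berry–Esseen theorem, each centered block sum is at most $-14\sqrt{n/t}$ with probability at least some $c(\alpha)>0$. The blocks are independent, which proves (ii).

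*Step 5: The lower bound in (i).* Take $\zeta=\min\{a/(6\mu),\,au^{-1/3}/2\}$, which has order $\min\{(\lambda n)^{-1},n^{-1/3}\}$. Steps 2 and 4 already give a lower bound of order $\lambda+n^{-1/2}$. We may therefore assume $\zeta\ge C_\alpha(\lambda+n^{-1/2})$ for a large constant $C_\alpha$.

By Chebyshev's inequality, for large $N$, the following all hold with probability at least $1/2$ over the $u$ points. The marked points have distinct covariates, their number lies in $[u\zeta/4,u\zeta]$, and

$$
\sum_{i:M^i=0}\bigl(\mathbf 1\{S^i>2\zeta\text{ or $i$ is marked}\}-\alpha\bigr)\le-\frac{u\zeta}4,
$$

$$
\sum_{i:M^i=0}\bigl(\mathbf 1\{S^i\ge-2\zeta\text{ and $i$ is unmarked}\}-\alpha\bigr)\ge\frac{u\zeta}4 .
$$

Indeed, the two sums have means $-u\zeta/2$ and $u\zeta/2$, and variances at most $u$.

Work on this event. If $\theta_0>2\zeta$, the first sum bounds (11) from above. If $\theta_0<-2\zeta$, the second bounds it from below. Since $3\mu<u\zeta/4$, we conclude that $|\theta_0|\le2\zeta$.

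The coefficient $w_j$ of a marked point $i$ lies between $0$ and $S^i-\theta_0$, so $|w_j|\le3\zeta$. The squared norm of the fit is then at most $5+9u\zeta^3<K^2$, so the constraint is inactive. Moreover $|\eta_i|=\mu|w_j|\le a/2$. Thus each marked point is interpolated and has $\alpha+\eta_i\ge\alpha/2$.

For the constrained fit on any sample,

$$
\mathbf 1\{S^i\le g_u(X^i)\}-(1-\alpha)=(\alpha+\eta_i)\,\mathbf 1\{S^i=g_u(X^i)\}-\eta_i ,
$$

and the first term on the right is nonnegative. Sum over the points with $M^i=0$. Exchangeability and Lemma B.2 give

$$
\tfrac12\,\mathbb E[\mathrm{cov}_0-(1-\alpha)]\ge\frac{\alpha\zeta}{16}-\frac{\sqrt2}u\,\mathbb E\Bigl\|\sum_{i\le u}\eta_i\psi_i\Bigr\|\ge\frac{\alpha\zeta}{16}-C(\lambda+n^{-1/2})\ge\frac{\alpha\zeta}{32}.\qquad∎
$$

### C.3 Proof of Theorem 4.3

The example has many small clusters. In a cluster with one point of each of two types, the fit covers only one of the two. Which one it covers depends on a count modulo 2. Adding the test point changes this count so that the test point is the one missed.

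*Step 1: Construction.* Let $\bar\alpha=1-\alpha$, and let $\kappa>0$ be a small constant depending on $\alpha$. Asymptotic notation refers to $n\to\infty$ and is uniform in $\lambda$. Put

$$
\iota=n^{-3},\qquad H=\lceil\kappa^2\sqrt n\,\rceil,\qquad\bar N=\frac{\kappa n}{2H},\qquad s_0=\frac{5\bar\alpha}2 .
$$

With probability $1/2$, $X=\mathrm{NA}$, and the score and tree features are zero. The other values of $X$ are listed below, with $1\le j\le n$, $x\in\{1,2\}$ and $1\le l\le2H$. The vectors $e_1,\dots,e_n,e_T,e_U$ are the standard basis of $\mathbb R^{n+2}$.

| Value of $X$ | Probability | Tree features, in units of $\lambda/4$ | Score, in units of $\lambda/(32u)$ |
|---|---|---|---|
| cluster $j$, type $x$ | $\kappa^{3+3x}/n$ | $xe_j+\iota xe_T+\iota^4\mathbf 1\{x=1\}e_U$ | $xs_0+\iota^7\mathbf 1\{x=1\}\bar N/2$ |
| switch $l$ | $\kappa/(2H)$ | $\iota^2e_T+(-1)^l\iota^3e_U$ | $\iota^3\bar\alpha(\Sigma_0+l+1/4)$ |
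| bulk | the remainder | $0$ | uniform on $[0,\iota^8]$ |

To define $\Sigma_0$, let $x_j$ be the sum of the types of the sample points in cluster $j$, and put

$$
\Sigma=\sum_j\min\{x_j,5/2\}\in\tfrac12\mathbb Z .
$$

Write $\Sigma$ for its value on the calibration sample and $\Sigma^+$ for its value once the test point is added. The law of $\Sigma$ does not depend on the scores. Choose $\Sigma_0$ within distance one of $\mathbb E\Sigma-H$, in the most likely of the four residue classes of $\Sigma$ modulo 2.

The feature vectors span $\mathbb R^{n+4}$ and have norm at most $\sqrt2$. For large $n$ we have $|S|\le\lambda/u$. Comparison with $\beta=0$ then shows that $\beta^\star$ and every augmented fit have norm at most $u^{-1/2}$. In particular, the constraint is inactive.

*Step 2: The calibration event.* A *mixed pair* is a cluster with exactly one point of each type. Let $N_l$ be the number of calibration points at switch $l$. Consider the following conditions.

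- (a) $\Sigma-\Sigma_0\in\{0,2,\dots,2H-2\}$.
- (b) $|\sum_{l\ge k}(-1)^l(N_l-\bar N)|\le\bar N/8$ for all $k$.
- (c) There are at least $\kappa^{15}n/2$ mixed pairs, at most $3\kappa^{12}n$ clusters with two or more points, and at most $2\kappa^9n$ points of type 2.
- (d) The empirical frequencies of $\{M=0\}$, $\{\text{cluster}\}$, $\{\text{bulk},S\ge z\}$ and $\{\text{switch},l\ge z\}$ are within $n^{-1/3}$ of their probabilities, for all $z$.

Resampling one point changes $\Sigma$ by at most 2, and it does so with probability at most $4\kappa^6$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le8\kappa^6n$. By Chebyshev's inequality, (a) has probability at least $1/4-8\kappa^2-o(1)$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality separately to the even and odd switches. It shows that (b) fails with probability at most $4e^{-1/(512\kappa^2)}+o(1)$. By the same inequality, (d) fails with probability $o(1)$.

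The three counts in (c) have bounded differences. Their means are respectively $(1+o(1))\kappa^{15}e^{-\kappa^6-\kappa^9}n$, at most $2\kappa^{12}n$, and $\kappa^9n$. So (c) also fails with probability $o(1)$.

For small $\kappa$ and large $n$, all four conditions hold with probability at least $1/5$. Fix such a calibration sample and any test point.

*Step 3: The augmented fit.* Define $\theta_0$ and $\theta_1$ as the fitted values on the bulk and at $\mathrm{NA}$. Equation (11) still holds. The scores at $\mathrm{NA}$ are zero, so $\theta_1$ lies between $0$ and $\theta_0$. Hence (11) has the sign of $\theta_0$.

From now on, measure scores and fitted values in the units of the table. If $\theta_0>\iota^8$, all bulk multipliers equal $-\alpha$. If $\theta_0<0$, they all equal $\bar\alpha$. By (d), for small $\kappa$ the bulk would then determine the sign of (11), and in both cases that sign is wrong. Therefore

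$$
0\le\theta_0\le\iota^8,\qquad\sum_{i:M^i=0}\eta_i\ge0.\tag{12}
$$

Write $x^i$ for the type of a cluster point and $l^i$ for the index of a switch point. Define

$$
f_j=\sum_{i\text{ in cluster }j}x^i\eta_i,\qquad T=\sum_jf_j+\iota\sum_{i\text{ switch}}\eta_i,\qquad U=\sum_{i\text{ switch}}(-1)^{l^i}\eta_i+\iota\sum_{i\text{ of type }1}\eta_i .
$$

Both $T$ and $U$ are $O(n)$. Since $(\lambda/4)^2/\mu=\lambda/(32u)$, equation (3) gives the residuals

$$
\text{cluster }j\text{, type }x:\qquad x(s_0-f_j-\iota^2T)+\iota^7\mathbf 1\{x=1\}(\bar N/2-U)-\theta_0,
$$

$$
\text{switch }l:\qquad\iota^3\bigl(\bar\alpha(\Sigma_0+l+1/4)-T\bigr)-(-1)^l\iota^6U-\theta_0 .
$$

A cluster residual therefore equals $x(s_0-f_j)+O(n^{-5})$. With $x_j$ computed on the augmented sample, we always have $f_j\le\bar\alpha x_j$. There are two cases.

- If $x_j\le2$, all residuals in the cluster are positive, and $f_j=\bar\alpha x_j$.
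- If $x_j\ge3$, then $|f_j-s_0|\le n^{-4}$. A smaller $f_j$ would make all residuals positive and force $f_j\ge3\bar\alpha$. A larger one would make them all negative and force $f_j<0$.

It follows that $T=\bar\alpha\Sigma^++o(1)$. So switch $l$ has a positive residual if $l\ge\Sigma^+-\Sigma_0$, and a negative residual otherwise. Put $k=\lceil\Sigma^+-\Sigma_0\rceil$. If $1\le k\le2H$, then (b) gives

$$
\bigl|U-\bar N\,\mathbf 1\{k\text{ is even}\}\bigr|\le\bar N/4+O(1).\tag{13}
$$

In a mixed pair, label the multipliers $\eta_{(1)},\eta_{(2)}$ and the residuals $R_1,R_2$ by type. We have $\eta_{(1)}+2\eta_{(2)}=5\bar\alpha/2+o(1)$, and each multiplier is at most $\bar\alpha$. Hence both are positive, and

$$
R_1,R_2\ge0,\qquad\eta_{(1)}+\eta_{(2)}\le2\bar\alpha-\frac{\bar\alpha}4+o(1),\qquad R_1-\frac{R_2}2=\iota^7\Bigl(\frac{\bar N}2-U\Bigr)-\frac{\theta_0}2.\tag{14}
$$

*Step 4: Almost all cluster test points are missed.* A test point whose cluster then has $x_j\le2$ is missed, by Step 3.

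Suppose a test point of type 1 joins a lone point of type 2. Then $\Sigma^+=\Sigma+1/2$, and $k$ is odd by (a). By (12)–(14), $R_1>R_2/2\ge0$, so the test point is missed.

Suppose a test point of type 2 joins a lone point of type 1. Then $\Sigma^+=\Sigma+3/2$, and $k$ is even. Now $R_2/2>R_1\ge0$, so the test point is again missed.

In the remaining cases, the test point joins a cluster with at least two points, or it has type 2 and joins another point of type 2. By (c), these cases have total probability at most $8\kappa^{18}$.

*Step 5: Total miscoverage.* A switch or bulk test point leaves $\Sigma$ unchanged. In particular, a switch test point is missed exactly when $l\ge\Sigma-\Sigma_0$.

Let $z$ be a bulk test score that is covered. By (12), $z=0$ is one such score. In its augmented fit we have $z\le\theta_0$, so each bulk multiplier is at most $\mathbf 1\{S^i\ge z\}-\alpha$. Each switch multiplier equals $\mathbf 1\{l^i\ge\Sigma-\Sigma_0\}-\alpha$. Each cluster multiplier is at most $1-\alpha$, with the deficit (14) in every mixed pair.

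Insert these bounds into (12), divide by $n$, and use (c) and (d). With probabilities taken over a fresh point,

$$
\mathbb P(\text{bulk},S\ge z)+\mathbb P(\text{switch},l\ge\Sigma-\Sigma_0)+\mathbb P(\text{cluster})\ge\frac\alpha2+\frac{\bar\alpha\kappa^{15}}8-o(1).
$$

Let $z$ approach the supremum of the covered bulk scores. Bulk scores have no atoms, so in the limit the first term is at most the probability of a missed bulk point. With Step 4, this gives

$$
\mathbb P\bigl(M^{n+1}=0,\ Y^{n+1}\notin\hat C_\alpha(X^{n+1})\,\big|\,\mathcal C\bigr)\ge\frac\alpha2+\frac{\bar\alpha\kappa^{15}}8-8\kappa^{18}-o(1).
$$

For small $\kappa$ and large $n$, dividing by $\pi_0=1/2$ yields $\mathrm{cov}_0\le1-\alpha-\bar\alpha\kappa^{15}/8$. ∎
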